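\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{paralist}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\newcommand{\ve}{\varepsilon}
\DeclareMathOperator{\lip}{LiPr}
\DeclareMathOperator{\sht}{ShTu}
\DeclareMathOperator{\wet}{WeTu}
\DeclareMathOperator{\esr}{ESR}
\DeclareMathOperator{\ce}{CE}

\begin{document}

\title{Transaction Costs, Relative Wealth,\\ and the Long Run: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A long-run investor with constant relative risk aversion trades a safe asset and a
geometric Brownian motion with positive excess return, subject to a proportional
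bid-ask spread. For small spreads, Gerhold, Guasoni, Muhle-Karbe, and Schachermayer
found the optimal policy, welfare, liquidity premium, and trading volume, together
with their asymptotics. We give a short, self-contained proof of their theorem.
The trading boundaries come from one monotone integral, whose symmetry yields the
asymptotics. Optimality follows from Jensen's inequality, applied to the wealth of a
competitor relative to that of the candidate policy. The exact formulas hold for
every relative spread in $(0,1)$.
\end{abstract}

\section{Introduction}

Without frictions, the optimal portfolio for constant investment opportunities and
constant relative risk aversion is easy to state and easy to derive
\citep{merton}. With proportional transaction costs and a long horizon, it is still
easy to state. In the model of \citet{dl}, which has one safe and one risky asset,
\citet*[Theorem 2.2]{ggms}, henceforth GGMS, show that for small spreads a single
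number, the \emph{gap}, determines the trading boundaries, welfare, the liquidity
premium, and trading volume.\footnote{Numbered references to GGMS are to the arXiv
version. The logarithmic problem goes back to \citet{tka}.}

Their proof has three stages. It solves a Riccati equation explicitly, in three
parameter regimes, and finds the gap from the derivatives of the solution up to the
third order. It then derives the dynamics of a frictionless shadow market, and
computes a primal and a dual bound in that market. Finally, it obtains trading volume
from an invariant density and the ergodic theorem. The simplest treatment known to us
is the streamlined account of \citet{guide}, which retains the three regimes, the
differentiation of the explicit solution, and the duality in the shadow market.

This paper proves the whole theorem, and shortens each stage.

First, the Riccati equation is never solved. Separating variables expresses the
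spread as an increasing function of the gap, which settles existence and uniqueness.
The integral that defines this function is odd in the gap. Its leading coefficient
comes from $\int_{-1}^1(1-s^2)ds=4/3$, and parity gives the orders of the error terms.

Second, optimality follows from a direct comparison. If the candidate policy holds
$(\varphi^0,\varphi)$ safe and risky units, and a competitor holds $(\psi^0,\psi)$,
consider the \emph{relative wealth}
\begin{equation}\label{eq:R}
R=(1-Q)\frac{\psi^0}{\varphi^0}+Q\frac{\psi}{\varphi},
\end{equation}
where $Q$ is the Riccati solution, evaluated at the current state of the candidate.
The Riccati equation gives the growth rate of the candidate. Its derivative says
that, after a change of measure, $Q$ has no drift between trades, so that $R$ cannot
grow on average. Jensen's inequality then concludes, for all risk aversions at once.
The drift and volatility of the shadow price, its discount factor, and the dual bound
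are not needed. Unlike verification by dynamic programming \citep{dn}, the argument
also needs no value function outside the no-trade region.

Third, the long-run rates of purchases and sales follow from It\^o's formula for a
function with constant drift, without any ergodic theory.

The shorter proof also gives more. The exact formulas hold for every spread
$\ve\in(0,1)$, and the gap is shown to be unique among all nonnegative numbers, not
only near zero.

Several ingredients come from earlier work. The Riccati equation, the reflected
state variable, and the price at which \eqref{eq:R} values the risky asset are those
of GGMS, who build on \citet{kmk}. Our change of measure is their myopic probability,
a notion from \citet{gr}. Integral conditions for the spread appear in the
consumption problem in \citet{csz} and \citet{htz}, and the subtraction of two
integrals in Appendix~\ref{app:gap} follows the latter paper. \citet{hht} interpret
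the integration variable as a shadow fraction of wealth, and suggest using it for
long-run growth. Comparing portfolios through relative wealth is the num\'eraire
argument of \citet{long}, used with myopic probabilities by \citet{gkrx}. Bounding
wealth by martingales whose ratio lies in the spread goes back to \citet{jk} and
\citet{ck}, and the use of It\^o's formula for rates of reflection is classical
\citep[Chapter 5]{harrison}. Our contribution is to show that, combined through
\eqref{eq:R}, these ideas reduce the theorem to one integral and three applications of
It\^o's formula. For the long-run problem with two risky assets, which calls for
other methods, see \citet{jko}.

Section~\ref{sec:model} states the theorem, and Section~\ref{sec:impl} records two
by-products of the proof. Section~\ref{sec:heur} motivates the argument, and
Section~\ref{sec:concl} concludes. The appendix contains the proofs, which use no
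result of GGMS.

\section{Model and Main Result}\label{sec:model}

Let $W$ be a Brownian motion on a filtered probability space satisfying the usual
conditions. The safe asset is worth $S^0_t=e^{rt}$. The risky asset is bought at the
ask price $S_t$ and sold at the bid price $(1-\ve)S_t$, where $\ve\in(0,1)$ and
\[
dS_t/S_t=(\mu+r)dt+\sigma dW_t,\qquad S_0,\mu,\sigma>0 .
\]
A \emph{strategy} is a predictable pair $(\psi^0,\psi)$ of finite variation, which
counts the safe and risky units held. It starts at time $0^-$ from a given endowment
$(\xi^0,\xi)\in\mathbb R^2_+\setminus\{(0,0)\}$, and it is self-financing: with
cumulative purchases $\psi^\uparrow$ and sales $\psi^\downarrow$,
\begin{equation}\label{eq:sf}
d\psi_t=d\psi^\uparrow_t-d\psi^\downarrow_t,\qquad
S^0_t\,d\psi^0_t=-S_t\,d\psi^\uparrow_t+(1-\ve)S_t\,d\psi^\downarrow_t .
\end{equation}
Its \emph{ask weight} is $\psi S/(\psi^0S^0+\psi S)$, and its \emph{bid weight} is
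the same fraction with $(1-\ve)S$ in place of $S$. For risk aversion $\gamma>0$, a
payoff $X\ge0$ has the certainty equivalent
$\ce[X]=E[X^{1-\gamma}]^{1/(1-\gamma)}$, read as $\exp E[\log X]$ if $\gamma=1$.

\begin{definition}
A strategy is \emph{admissible} if its liquidation value
$\Xi^\psi=\psi^0S^0+(1-\ve)S\psi^+-S\psi^-$ is never negative. Its
\emph{equivalent safe rate} is then
$\liminf_{T\to\infty}\frac1T\log\ce[\Xi^\psi_T]$, and it is \emph{long-run optimal}
if no admissible strategy has a higher rate.
\end{definition}

The following is Theorem 2.2 of GGMS, where it is stated for small $\ve$.

\begin{theorem}\label{th:main}
Let $\mu,\sigma,\gamma>0$ and $\ve\in(0,1)$. Set $\pi_*=\mu/(\gamma\sigma^2)$ and
$\alpha=2\mu/\sigma^2-1$, and let $\lambda\in[0,\mu)$ be the gap defined in iv).
\begin{enumerate}[i)]
\item \emph{(Equivalent Safe Rate)} The maximal equivalent safe rate is
\[
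\esr=r+\frac{\mu^2-\lambda^2}{2\gamma\sigma^2}.
\]

\item \emph{(Liquidity Premium)} This is also the maximal rate in a frictionless
market with volatility $\sigma$ and excess return $\sqrt{\mu^2-\lambda^2}$. Hence
the liquidity premium is $\lip=\mu-\sqrt{\mu^2-\lambda^2}$.

\item \emph{(Trading Policy)} Set
\[
\pi_\pm=\frac{\mu\pm\lambda}{\gamma\sigma^2}.
\]
A long-run optimal strategy $(\varphi^0,\varphi)$ keeps its ask weight at least
$\pi_-$ and its bid weight at most $\pi_+$. After a possible initial trade, it buys
only at the first boundary and sells only at the second.

\item \emph{(Gap)} If $\pi_*=1$, then $\lambda=0$. Otherwise, set
\[
l=\frac{\pi_-}{1-\pi_-},\qquad u=\frac1{1-\ve}\,\frac{\pi_+}{1-\pi_+}.
\]
There is exactly one $\lambda\ge0$ for which $\log(u/l)$ is defined, and the
solution of
\begin{equation}\label{eq:ric}
w'+(1-\gamma)w^2+\alpha w=\gamma\pi_-\pi_+,\qquad w(0)=\pi_-,
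\end{equation}
exists between $0$ and $\log(u/l)$ and satisfies
\begin{equation}\label{eq:term}
w(\log(u/l))=\pi_+ .
\end{equation}
It is the root of the scalar equation \eqref{eq:gap} below.

\item \emph{(Trading Volume)} If $\pi_*\ne1$, share and wealth turnover have the
almost sure averages
\begin{align*}
\sht&=\lim_{T\to\infty}\frac1T\int_0^T
\frac{d\varphi^\uparrow_t+d\varphi^\downarrow_t}{|\varphi_t|}
=\frac{\sigma^2\alpha}2\left(\frac{1-\pi_-}{(u/l)^{\alpha}-1}
-\frac{1-\pi_+}{(u/l)^{-\alpha}-1}\right),\\
\wet&=\lim_{T\to\infty}\frac1T\int_0^T\left(
\frac{S_t\,d\varphi^\uparrow_t}{\varphi^0_tS^0_t+\varphi_tS_t}
+\frac{(1-\ve)S_t\,d\varphi^\downarrow_t}{\varphi^0_tS^0_t+\varphi_t(1-\ve)S_t}\right)\\
&=\frac{\sigma^2\alpha}2\left(\frac{\pi_-(1-\pi_-)}{(u/l)^{\alpha}-1}
-\frac{\pi_+(1-\pi_+)}{(u/l)^{-\alpha}-1}\right).
\end{align*}
For $\alpha=0$, read $\alpha/((u/l)^{\pm\alpha}-1)$ as $\pm1/\log(u/l)$.
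If $\pi_*=1$, both averages are zero.

\item \emph{(Asymptotics)} Let
$c=\big(\frac3{4\gamma}\pi_*^2(1-\pi_*)^2\big)^{1/3}$. As $\ve\downarrow0$,
\begin{align*}
\lambda&=\gamma\sigma^2c\,\ve^{1/3}+O(\ve),\\
\esr&=r+\frac{\mu^2}{2\gamma\sigma^2}-\frac{\gamma\sigma^2}2c^2\ve^{2/3}+O(\ve^{4/3}),\\
\lip&=\frac{\mu}{2\pi_*^2}c^2\ve^{2/3}+O(\ve^{4/3}),\\
\pi_\pm&=\pi_*\pm c\,\ve^{1/3}+O(\ve),\\
\sht&=\frac{\sigma^2\pi_*(1-\pi_*)^2}{2c}\,\ve^{-1/3}+O(\ve^{1/3}),\\
\wet&=\frac{2\gamma\sigma^2}3c^2\ve^{-1/3}+O(\ve^{1/3}),
\end{align*}
where the coefficient in $\sht$ is read as zero if $\pi_*=1$. For small $\ve$, each
expansion continues as a convergent series in powers of $\ve^{1/3}$.
\end{enumerate}
\end{theorem}

\section{Implications}\label{sec:impl}

The next two statements are consequences of the proof, and are not used in it. Assume
that $\pi_*\neq1$, and set
\[
\Upsilon=\log\frac{\varphi S}{l\varphi^0S^0},\qquad
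\tilde S=\frac{w(\Upsilon)}{le^{\Upsilon}(1-w(\Upsilon))}\,S .
\]

\subsection{Shadow Prices}

GGMS (Theorem 2.3) show that $\tilde S$ is a shadow price for small spreads. The
same is true for all $\ve\in(0,1)$.

\begin{corollary}\label{cor:shadow}
Let $\pi_*\ne1$. The price $\tilde S$ lies in $[(1-\ve)S,S]$, and all trades of
$(\varphi^0,\varphi)$ take place at this price. In the frictionless market with price
$\tilde S$, this policy is long-run optimal among self-financing strategies with
nonnegative wealth, with the same rate $\esr$.
\end{corollary}

\subsection{Finite Horizons}

The constants in the proof are explicit. They lead to bounds like those of GGMS
(Theorem 3.1), without remainder terms.

\begin{corollary}\label{cor:finite}
Let $\pi_*\ne1$ and $x=\xi^0+\xi\tilde S_0$. For every $T>0$ and every admissible
$(\psi^0,\psi)$,
\[
\ce[\Xi^\psi_T]\le(1-\ve)^{-\pi_+}\,x\,e^{T\esr},\qquad
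\ce[\Xi^\varphi_T]\ge(1-\ve\pi_+)(1-\ve)^{\pi_+}\,x\,e^{T\esr}.
\]
\end{corollary}

\section{Heuristic Solution}\label{sec:heur}

This section is motivation only. Value the risky asset at some price within the
spread, and let $Q$ be the risky weight of the candidate policy at that price. Then
the wealth of a competitor, divided by that of the candidate, is \eqref{eq:R}. When
nobody trades, only $Q$ moves in this formula. Thus no competitor should gain on
average if $Q$ has no drift.

For power utility, the relevant average weighs each outcome by wealth to the power
$1-\gamma$. This suggests adding the drift $(1-\gamma)\sigma Q$ to $W$. Suppose that
$Q=w(\Upsilon)$, where $\Upsilon$ is the logarithm of the ratio of risky to safe
holdings, up to a constant. Then $Q$ has no drift if
\[
w''+\alpha w'+2(1-\gamma)ww'=0,
\]
that is, if $w'+(1-\gamma)w^2+\alpha w$ is constant.

A small trade at the valuation price changes $Q$ by $Q(1-Q)$ times the change in
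$\Upsilon$. Hence $w'=w(1-w)$ should hold at both trading boundaries, where the
constant therefore equals $\gamma w(2\pi_*-w)$. It follows that the two boundary
weights are symmetric around $\pi_*$, and that the constant is $\gamma\pi_-\pi_+$,
as in \eqref{eq:ric}. Condition \eqref{eq:term} says that the valuation price moves
from the ask to the bid across the no-trade region.

\section{Conclusion}\label{sec:concl}

With one risky asset, constant investment opportunities, and constant relative risk
aversion, the long-run problem can be solved from the form of its Riccati equation
alone. Separating variables gives the gap, the equation itself gives the growth rate
of the policy, and its derivative shows that no other policy does better. Only the
asymptotic expansions require the spread to be small.

\appendix
\section*{Appendix}

\section{The Gap and its Properties}\label{app:gap}

Assume that $\pi_*\ne1$. Write $\delta=\lambda/(\gamma\sigma^2)$, so that
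$\pi_\pm=\pi_*\pm\delta$, and set
\[
J_\delta=[\pi_-,\pi_+],\qquad a(q)=q(1-q),\qquad
h_\delta(q)=\gamma\big(\delta^2-(q-\pi_*)^2\big).
\]
The function $h_\delta$ is positive inside $J_\delta$ and zero at its endpoints.
Since $\alpha=2\gamma\pi_*-1$, equation \eqref{eq:ric} reads
\begin{equation}\label{eq:ric2}
w'=a(w)-h_\delta(w),\qquad w(0)=\pi_- .
\end{equation}
Call $\delta\ge0$ \emph{regular} if $a\,(a-h_\delta)>0$ on $J_\delta$. Both factors
then have the sign of $1-\pi_*$. For regular $\delta$, define
\[
F(\delta)=\int_{J_\delta}f_\delta(q)\,dq,\qquad
f_\delta=\frac1{a-h_\delta}-\frac1a=\frac{h_\delta}{a\,(a-h_\delta)} .
\]

\begin{lemma}\label{lem:F}
The regular values form an interval $[0,\bar\delta)$ with $0<\bar\delta\le\pi_*$,
and $F$ is a continuous, increasing bijection from this interval onto $[0,\infty)$.
\end{lemma}

\begin{proof}
Regularity is an open condition, which holds for $\delta=0$ and fails for
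$\delta=\pi_*$. If $\delta$ is regular and $0\le\delta'<\delta$, then $a-h_{\delta'}$
lies between $a-h_\delta$ and $a$ on $J_{\delta'}$, so $\delta'$ is regular too. The
integrand $f_\delta$ is positive inside $J_\delta$, and both $f_\delta$ and $J_\delta$
increase continuously with $\delta$. Hence $F$ is continuous and strictly increasing,
with $F(0)=0$. This suffices for small spreads.

It remains to show that $F$ is unbounded. The product $a\,(a-h_{\bar\delta})$ is
nonnegative on $J_{\bar\delta}$, and vanishes at some point $q_0$ of this interval.
If $q_0$ is interior, then $h_{\bar\delta}(q_0)>0$. If $q_0$ is an endpoint, then both
factors vanish there, while $h_{\bar\delta}$ has a simple zero. In either case
$f_{\bar\delta}(q)\ge C/|q-q_0|$ for interior points $q$ near $q_0$ and some $C>0$.
By monotone convergence, $F(\delta)\to\infty$ as $\delta\uparrow\bar\delta$.
\end{proof}

\begin{lemma}\label{lem:gap}
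A number $\lambda\ge0$ solves \eqref{eq:ric}--\eqref{eq:term} if and only if $\delta$
is regular and
\begin{equation}\label{eq:gap}
F(\delta)=-\log(1-\ve).
\end{equation}
Hence there is exactly one such $\lambda$, and $0<\lambda<\mu$. For this value, set
$b=\log(u/l)$, and let $I$ be the closed interval with endpoints $0$ and $b$. Then:
\begin{enumerate}[(a)]
\item $w$ maps $I$ onto $[\pi_-,\pi_+]$, and $b$, $l$, and $1-w$ have the sign of
$1-\pi_*$;
\item $w'=w(1-w)$ at $0$ and at $b$;
\item $g(y)=\dfrac{w(y)}{le^y(1-w(y))}$ is monotone on $I$, with $g(0)=1$ and
$g(b)=1-\ve$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that $\lambda$ is a solution. Since $u/l\in(0,\infty)$, we have
$a(\pi_-)a(\pi_+)>0$. In particular $w'(0)=a(\pi_-)\ne0$. By uniqueness, a
nonconstant solution of \eqref{eq:ric2} never meets a zero of $a-h_\delta$. So $w$ is
strictly monotone, and $a-h_\delta$ has no zero in $J_\delta$. Moreover, $J_\delta$
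contains neither or both of the zeros $0,1$ of $a$. If it contained both, then $w$
would be decreasing and $u/l>1$, contradicting \eqref{eq:term}. Thus $a$ and
$a-h_\delta$ have no zero in $J_\delta$. As they agree at $\pi_-$, $\delta$ is regular.

Now let $\delta$ be any regular value. By separation of variables, $w$ takes the value
$q\in J_\delta$ exactly at the point $y=\int_{\pi_-}^q dz/(a-h_\delta)(z)$. On the
other hand, $\log|q/(1-q)|$ is a primitive of $1/a$, so that
\[
\log(u/l)=\int_{J_\delta}\frac{dq}{a(q)}-\log(1-\ve).
\]
Hence \eqref{eq:term} is equivalent to \eqref{eq:gap}, which has exactly one root by
Lemma~\ref{lem:F}, and this root lies in $(0,\pi_*)$. For this root,
$b=\int_{J_\delta}dq/(a-h_\delta)(q)$, and (a) follows from regularity. Item (b) holds
because $h_\delta(\pi_\pm)=0$. Finally,
\[
-\log g(y)=y-\int_{\pi_-}^{w(y)}\frac{dq}{a(q)}=\int_{\pi_-}^{w(y)}f_\delta(q)\,dq ,
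\]
which gives (c), since $f_\delta\ge0$ and $w$ is monotone.
\end{proof}

\begin{lemma}\label{lem:asym}
For small $\ve$, the root $\delta$ of \eqref{eq:gap} is an analytic function of
$\ve^{1/3}$, and $b$ is an odd analytic function of $\delta$, with
\[
\delta=c\,\ve^{1/3}+O(\ve),\qquad b=2\delta/a(\pi_*)+O(\delta^3).
\]
\end{lemma}

\begin{proof}
Substitute $q=\pi_*+\delta s$, and set
$D(\delta,s)=a(\pi_*+\delta s)-\gamma\delta^2(1-s^2)$. Then
\[
b=\delta\int_{-1}^1\frac{ds}{D(\delta,s)},\qquad
F(\delta)=\gamma\delta^3\int_{-1}^1\frac{(1-s^2)\,ds}{a(\pi_*+\delta s)D(\delta,s)} .
\]
Both integrals are analytic in $\delta$ near zero, because $D(0,s)=a(\pi_*)\ne0$.
Replacing $s$ by $-s$ shows that they are even in $\delta$. Their values at zero are
$2/a(\pi_*)$ and $4/(3a(\pi_*)^2)=1/(\gamma c^3)$. This proves the claim for $b$, and
shows that $F(\delta)^{1/3}=\delta/c+O(\delta^3)$ is analytic. By the inverse function
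theorem, $\delta=c\eta+O(\eta^3)$ is analytic in $\eta=(-\log(1-\ve))^{1/3}$. In turn,
$\eta=\ve^{1/3}(1+O(\ve))$ is analytic in $\ve^{1/3}$.
\end{proof}

\section{Relative Wealth and Verification}\label{app:ver}

Dividing all prices by $S^0$ lowers every equivalent safe rate by $r$, and leaves
weights and turnover unchanged. From now on, assume therefore that $r=0$, and set
\[
\beta=\frac{\mu^2-\lambda^2}{2\gamma\sigma^2}=\frac{\sigma^2}2\,\gamma\pi_-\pi_+ .
\]

\subsection{Construction of the Policy}

Let $\pi_*\ne1$. At time zero, buy up to the ask weight $\pi_-$ if the endowment has
a lower ask weight, and sell down to the bid weight $\pi_+$ if it has a higher bid
weight. (If $\pi_*>1$, the first case always occurs.) Afterwards $\varphi_0>0$ and
$\varphi_0S_0/\varphi^0_0=le^{\Upsilon_0}$ for some $\Upsilon_0\in I$.

Starting from this point, let $\Upsilon$ be Brownian motion with drift, reflected at
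the endpoints of $I$ \citep[Chapter 2]{harrison}. That is, $\Upsilon$ is continuous,
adapted, and $I$-valued, and
\[
d\Upsilon_t=\frac{\sigma^2}2\alpha\,dt+\sigma dW_t+dK_t=d\log S_t+dK_t,\qquad K=L-U .
\]
The processes $L$ and $U$ are continuous and adapted, start at zero, and move only on
$\{\Upsilon=0\}$ and $\{\Upsilon=b\}$, respectively. They are nondecreasing if $b>0$,
and nonincreasing if $b<0$. For $G\in C^2(I)$, It\^o's formula reads
\begin{equation}\label{eq:ito}
dG(\Upsilon)=\frac{\sigma^2}2(G''+\alpha G')(\Upsilon)\,dt
+\sigma G'(\Upsilon)\,dW+G'(\Upsilon)\,dK .
\end{equation}
With $Q=w(\Upsilon)$, define the policy, and the two coefficients in \eqref{eq:R}, by
\begin{equation}\label{eq:policy}
\varphi^0_t=\varphi^0_0\,e^{-\int_0^tQ\,dK},\qquad
\varphi_t=\varphi_0\,e^{\int_0^t(1-Q)\,dK},\qquad
A=\frac{1-Q}{\varphi^0},\qquad B=\frac Q\varphi .
\end{equation}

\begin{lemma}\label{lem:policy}
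The pair $(\varphi^0,\varphi)$ is an admissible strategy, which trades as described
in Theorem~\ref{th:main}~iii). The processes $A$ and $B$ are positive, and
\begin{equation}\label{eq:spread}
(1-\ve)S\le B/A\le S .
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:policy}, $\varphi S/\varphi^0=le^\Upsilon$ at all times. Thus
$\varphi^0$ has the sign of $l$, and $A,B>0$ by Lemma~\ref{lem:gap}(a). Also
$B/A=g(\Upsilon)S$, so Lemma~\ref{lem:gap}(c) gives \eqref{eq:spread}. Because
$1-\pi_\pm$ have the sign of $b$, purchases and sales after time zero are
\begin{equation}\label{eq:trades}
d\varphi^\uparrow=(1-\pi_-)\varphi\,dL,\qquad
d\varphi^\downarrow=(1-\pi_+)\varphi\,dU .
\end{equation}
Next, \eqref{eq:policy} gives $A\,d\varphi^0+B\,d\varphi=0$, so trades take place at
the price $B/A$. This is the ask price on $\{\Upsilon=0\}$ and the bid price on
$\{\Upsilon=b\}$, which proves \eqref{eq:sf}.

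Finally, $\varphi^0/(\varphi S)=e^{-\Upsilon}/l$ lies in $[1/u,1/l]$, because $l$ and
$b$ have the same sign. Therefore
\[
\frac{\varphi^0+\varphi S}{\varphi S}\le1+\frac1l=\frac1{\pi_-},\qquad
\frac{\Xi^\varphi}{(1-\ve)\varphi S}\ge1+\frac1{(1-\ve)u}=\frac1{\pi_+},
\]
with equality on $\{\Upsilon=0\}$ and $\{\Upsilon=b\}$, respectively. This gives
$\Xi^\varphi>0$, and the claims on the weights.
\end{proof}

\subsection{Verification}

Write $X\asymp Y$ if $X/Y$ stays between two positive constants, uniformly in time
and outcome. Set
\[
H_t=\exp\left(\beta t+\int_0^t\sigma Q\,dW-\frac{1-\gamma}2\int_0^t\sigma^2Q^2ds\right),
\qquad \hat W_t=W_t-(1-\gamma)\int_0^t\sigma Q\,ds .
\]
The first part of the next lemma comes from the Riccati equation, and the second from
its derivative.

\begin{lemma}\label{lem:key}
(a) $\Xi^\varphi\asymp1/A\asymp H$. (b) $A-A_0$ and $B-B_0$ are stochastic integrals
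with respect to $\hat W$.
\end{lemma}

\begin{proof}
(a) Apply \eqref{eq:ito} with $G'=w$, and add $d\log|\varphi^0|=-Q\,dK$. The terms in
$dK$ cancel, and \eqref{eq:ric} gives
\begin{equation}\label{eq:growth}
d\big(G(\Upsilon)+\log|\varphi^0|\big)
=\Big(\beta-\frac{1-\gamma}2\sigma^2Q^2\Big)dt+\sigma Q\,dW=d\log H .
\end{equation}
So $H$ equals $|\varphi^0|$ times a positive continuous function of $\Upsilon$. The
same holds for $1/A=\varphi^0/(1-Q)$ and for
$\Xi^\varphi=\varphi^0(1+(1-\ve)le^\Upsilon)$, by the proof of
Lemma~\ref{lem:policy}. The claim follows because $I$ is compact.

(b) Differentiating \eqref{eq:ric} gives $w''+\alpha w'=-2(1-\gamma)ww'$. Hence
\eqref{eq:ito} with $G=w$, together with Lemma~\ref{lem:gap}(b), yields
\[
dQ=\sigma w'(\Upsilon)\,d\hat W+Q(1-Q)\,dK .
\]
By \eqref{eq:policy}, the terms in $dK$ cancel again:
\[
\varphi\,dB=-\varphi^0\,dA=dQ-Q(1-Q)\,dK=\sigma w'(\Upsilon)\,d\hat W .\qedhere
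\]
\end{proof}

If $\pi_*=1$, let $(\varphi^0,\varphi)$ invest everything in the risky asset at time
zero and never trade again. Set $Q=1$, $A=1/(\varphi S)$, and $B=1/\varphi$, and
define $H$ and $\hat W$ as above. Since $\mu=\gamma\sigma^2$ and $\lambda=0$, we have
$H=S/S_0$, $\Xi^\varphi=(1-\ve)/A$, $dA=-\sigma A\,d\hat W$, and $dB=0$. Thus
Lemmas~\ref{lem:policy} and~\ref{lem:key} hold in this case too.

\begin{proposition}\label{prop:opt}
The strategy $(\varphi^0,\varphi)$ is long-run optimal, with equivalent safe rate
$\beta$.
\end{proposition}

\begin{proof}
Fix $T>0$. Since $Q$ is bounded, Girsanov's theorem shows that
\[
\frac{d\hat P}{dP}=\big(e^{-\beta T}H_T\big)^{1-\gamma}
=\mathcal E\Big((1-\gamma)\int_0^\cdot\sigma Q\,dW\Big)_T
\]
defines an equivalent probability, under which $\hat W$ is a Brownian motion on
$[0,T]$. Denote by $\hat E$ and $\widehat{\ce}$ the expectation and the certainty
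equivalent under $\hat P$. For $\hat P$-integrable $Y\ge0$, Jensen's inequality gives
\begin{equation}\label{eq:jensen}
\ce[H_TY]=e^{\beta T}\,\widehat{\ce}[Y]\le e^{\beta T}\hat E[Y].
\end{equation}
(If $\gamma=1$, the equality holds because $\hat P=P$ and $E[\log H_T]=\beta T$.)
Taking $Y=1$ gives $\ce[H_T]=e^{\beta T}$. As $\ce$ is monotone and positively
homogeneous, and $\Xi^\varphi\asymp H$, the policy has rate $\beta$.

Now let $(\psi^0,\psi)$ be admissible, and set $R=A\psi^0+B\psi$, with
$R_{0^-}=A_0\xi^0+B_0\xi$. By \eqref{eq:spread} and \eqref{eq:sf}, we have
$A\,\Xi^\psi\le R$ and
\[
A\,d\psi^0+B\,d\psi=(B-AS)\,d\psi^\uparrow+\big((1-\ve)AS-B\big)\,d\psi^\downarrow\le0 .
\]
Integration by parts\footnote{The strategy need not be right-continuous. Since $A$
and $B$ are continuous, their integrals against the strategy exist in the
Riemann--Stieltjes sense. The formula is the limit of summation by parts along
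partitions, as a path of finite variation differs from its left limit at only
countably many times.} therefore yields
\[
0\le A_t\Xi^\psi_t\le R_t\le R_{0^-}+\int_0^t\psi^0dA+\int_0^t\psi\,dB .
\]
By Lemma~\ref{lem:key}(b), the right-hand side is a local $\hat P$-martingale on
$[0,T]$. It is nonnegative, hence a supermartingale, so that
$\hat E[R_T]\le R_{0^-}$. By Lemma~\ref{lem:key}(a), $1/A\le CH$ for a constant $C$
that does not depend on $T$. Thus $\Xi^\psi_T\le CH_TR_T$, and \eqref{eq:jensen} gives
\begin{equation}\label{eq:upper}
\ce[\Xi^\psi_T]\le CR_{0^-}e^{\beta T}.
\end{equation}
Hence the rate of $(\psi^0,\psi)$ is at most $\beta$.
\end{proof}

\section{Trading Volume}\label{app:vol}

By \eqref{eq:trades}, turnover is determined by the growth of $L$ and $U$. For
$y\ne0$, set
\[
m(y)=\frac{\sigma^2}2\left(\int_0^ye^{\alpha s}ds\right)^{-1},
\]
which equals $\frac{\sigma^2}{2}\alpha/(e^{\alpha y}-1)$ if $\alpha\ne0$, and
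$\sigma^2/(2y)$ if $\alpha=0$.

\begin{lemma}\label{lem:LU}
If $\pi_*\ne1$, then $L_T/T\to m(b)$ and $U_T/T\to-m(-b)$ almost surely.
\end{lemma}

\begin{proof}
For $y_0\in\{0,b\}$, apply \eqref{eq:ito} with
$G'(y)=\int_{y_0}^ye^{\alpha(s-y)}ds$, which satisfies $G''+\alpha G'=1$ and
$G'(y_0)=0$. The process $G(\Upsilon)$ is bounded. The stochastic integral has a
bounded integrand, so it is $o(T)$ almost surely, by the strong law for martingales.
Hence
\[
G'(b)\,U_T-G'(0)\,L_T=\frac{\sigma^2}2T+o(T).
\]
The choice $y_0=b$ gives the first limit, as $-G'(0)=\int_0^be^{\alpha s}ds$. The
choice $y_0=0$ gives the second, as $G'(b)=-\int_0^{-b}e^{\alpha s}ds$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Item iv) is Lemma~\ref{lem:gap}. Items i) and iii) follow from
Lemma~\ref{lem:policy} and Proposition~\ref{prop:opt}. A frictionless market with
excess return $\nu$ and volatility $\sigma$ has the maximal rate
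$r+\nu^2/(2\gamma\sigma^2)$ \citep{merton}, so i) implies ii). If $\pi_*=1$, then
$\lambda=c=0$ and there is no trading after time zero, which gives v) and vi). Assume
now that $\pi_*\ne1$.

The initial trade does not affect long-run averages. Later purchases occur at the ask
weight $\pi_-$, and later sales at the bid weight $\pi_+$. By \eqref{eq:trades} and
Lemma~\ref{lem:LU}, average turnover therefore equals
\begin{equation}\label{eq:turn}
j(\pi_-)\,m(b)-j(\pi_+)\,m(-b),
\end{equation}
with $j(q)=1-q$ for shares, and $j(q)=q(1-q)$ for wealth. This is v).

The first four expansions in vi) follow by inserting $\delta=c\,\ve^{1/3}+O(\ve)$
from Lemma~\ref{lem:asym} into
\[
\lambda=\gamma\sigma^2\delta,\quad
\esr=r+\frac{\gamma\sigma^2}2(\pi_*^2-\delta^2),\quad
\lip=\mu-\mu\sqrt{1-\delta^2/\pi_*^2},\quad
\pi_\pm=\pi_*\pm\delta .
\]
Since $b$ is odd in $\delta$, the expression \eqref{eq:turn} equals
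$\Phi(\delta)-\Phi(-\delta)$, where $\Phi(\delta)=j(\pi_*-\delta)\,m(b(\delta))$. By
Lemma~\ref{lem:asym}, $\Phi$ has a simple pole at zero, with residue
$\sigma^2j(\pi_*)a(\pi_*)/4$. Its constant term cancels in the difference, whence
\[
\Phi(\delta)-\Phi(-\delta)=\frac{\sigma^2j(\pi_*)a(\pi_*)}{2\delta}+O(\delta)
=\frac{\sigma^2j(\pi_*)a(\pi_*)}{2c}\,\ve^{-1/3}+O(\ve^{1/3}).
\]
As $a(\pi_*)^2=4\gamma c^3/3$, these are the last two expansions. All six series
converge, because $\delta$ is analytic in $\ve^{1/3}$, with a simple zero at the
origin.
\end{proof}

\section{Shadow Prices and Finite Horizons}

This last appendix proves the statements of Section~\ref{sec:impl}. Note that
$\tilde S=B/A$, and that $A\varphi^0+B\varphi=1$. Thus $1/A$ is the wealth of the
policy at the price $\tilde S$.

\begin{proof}[Proof of Corollary~\ref{cor:shadow}]
The proof of Lemma~\ref{lem:policy} gives the first claim after time zero. An initial
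purchase leads to $\Upsilon_0=0$ and an initial sale to $\Upsilon_0=b$, so the initial
trade also takes place at $\tilde S_0$. Let $X=\psi^0+\psi\tilde S\ge0$ satisfy
$dX=\psi\,d\tilde S$. The product rule shows that $R=AX$ satisfies
$dR=\psi^0dA+\psi\,dB$. Hence the proof of \eqref{eq:upper} applies with $X$ in place
of $\Xi^\psi$. The policy attains the rate $\beta$, because $1/A\asymp H$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:finite}]
Since the initial trade takes place at $\tilde S_0$, we have $1/A_0=x$ and
$R_{0^-}=1$. By \eqref{eq:growth},
\[
\log(xA_tH_t)=k(\Upsilon_t)-k(\Upsilon_0),\qquad
k(y)=\int_0^yw(z)\,dz+\log|1-w(y)| .
\]
Now $k'=-w\,(\log g)'$, so the oscillation of $k$ on $I$ is at most
$-\pi_+\log(1-\ve)$, by Lemma~\ref{lem:gap}. Thus
\[
(1-\ve)^{\pi_+}xH\le1/A\le(1-\ve)^{-\pi_+}xH .
\]
The upper bound now follows from \eqref{eq:upper}. The lower bound follows from
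$\ce[H_T]=e^{\beta T}$ and
$A\,\Xi^\varphi\ge A\varphi^0+(1-\ve)B\varphi=1-\ve Q\ge1-\ve\pi_+$.
\end{proof}

\end{document}
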